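\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mypar}[1]{\vspace{0.03in}\noindent{\bf #1.}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Running Consensus over Time Varying Networks: A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bajovi\'c, Jakoveti\'c, Xavier, Sinopoli and Moura on distributed detection in spatially correlated Gaussian noise. The theorem concerns running consensus on a time varying network that is connected over windows of bounded length. It says that every node obeys the large deviations principle of the centralized detector, and so attains the Chernoff information. Our proof uses no products of weight matrices, no contraction estimate and no theorem of large deviations theory. One induction shows that the total disagreement in any set of $n$ out of $N$ nodes stays below a fixed multiple of $n(N-n)$. The theorem then follows from the Gaussian density. The same bound shows that each node trails the centralized detector by a bounded number of samples.
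\end{abstract}

\section{Introduction}

We study a network of $N$ sensors that test $H_0$ against $H_1$ by running consensus~\cite{BMM,BMMW}. In every round, a sensor averages its statistic with those of its current neighbors and adds a term computed from its latest measurement. Bajovi\'c, Jakoveti\'c, Xavier, Sinopoli and Moura~\cite[Theorem~9 and Corollary~11]{source} proved that, for Gaussian data, this scheme has the same error exponent as a fusion center. The links may change arbitrarily, as long as those used in any $B$ consecutive rounds connect the network.

We prove their result under the same assumptions, starting from the following observation. While a set of nodes is cut off from the rest, averaging conserves the sum of its statistics. The unnormalized disagreement in the set therefore grows by at most $B$ innovations before some link leaves the set. When a link does leave it, the midpoint identity for a parabola gives back a fixed amount, which pays for that growth.

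We next recall the earlier arguments. Reference~\cite{source} expands the statistic in products of weight matrices and imports a geometric bound on these products. It then estimates the error terms in a log-moment generating function and applies the G\"artner--Ellis theorem. Geometric bounds of the imported kind are proved in~\cite{NOOT}, by following the loss of variance across the cuts of a sorted vector. Shorter arguments with weaker or inexplicit constants use the positivity of long products~\cite{NO} or compactness (cf.~\cite{EKN}). Each gives a contraction over a window, which must still be iterated and summed against the innovations. The short proof of~\cite[Theorem~8]{directed} treats a constant weight matrix and independent sensors, and relies on the convergence of matrix powers and on the G\"artner--Ellis theorem. For constant weights, summing matrix powers also yields bounded disagreement (see, e.g.,~\cite[Appendix~A.3]{Tsil}) and, for independent Gaussian sensors, the limiting ratio of distributed to centralized error probability~\cite{Scala}.

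The ideas we use have precedents. Bounding the load of every set of nodes by a quadratic function of its size is a device from dynamic load balancing~\cite{AKK,BFM}. Passing a concave majorant through an averaging step by a midpoint inequality is the method of Lov\'asz and Simonovits~\cite{LS}. Reading Gaussian error exponents from two moments is standard, and is done for distributed detectors in~\cite{noisy}. Our contribution is to combine the first two ideas in Lemma~\ref{lem:cut}, which handles the changing links and the incoming data in a single induction. The only asymptotic fact we quote is the size of the Gaussian tail.

\mypar{Paper organization} Section~II fixes the definitions, and Section~III gives the model. Section~IV computes the centralized benchmark. Section~V states and proves the theorem, and Section~VI is a summary.

\section{Background}

This section recalls two definitions and the Gaussian tail estimate.

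\subsection{Large deviations and Gaussian tails}

\begin{definition}[Large deviations principle (LDP)]
Real random variables $X_k$ satisfy the LDP with rate function $I$ if, for all closed $F\subset\mathbb R$ and all open $G\subset\mathbb R$,
\begin{align*}
\limsup_{k\to\infty}\frac1k\log P(X_k\in F)&\le-\inf_F I,\\
\liminf_{k\to\infty}\frac1k\log P(X_k\in G)&\ge-\inf_G I.
\end{align*}
The rate function is good if its sublevel sets are compact.
\end{definition}

Let $Q(u)$ be the probability that a standard normal variable exceeds $u$. Since $Q(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ as $u\to\infty$,
\begin{equation}\label{eq:tail}
\frac1k\log Q\big(r_k\sqrt k\big)\to-\frac{r^2}{2}
\quad\text{whenever } r_k\to r>0.
\end{equation}

\subsection{Bayes detection: Asymptotic optimality}

A test decides, for each $k$, between $H_0$ and $H_1$ from the data up to time $k$. Let $\alpha(k)$ and $\beta(k)$ be its error probabilities under $H_0$ and $H_1$. For fixed positive priors, its Bayes error is
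\[
P^e(k)=P(H_0)\,\alpha(k)+P(H_1)\,\beta(k).
\]

\begin{definition}
A test is asymptotically optimal if it minimizes $\liminf_{k}\frac1k\log P^e(k)$ among all tests.
\end{definition}

\section{Detection model: Data and network}

Both parts of the model are those of~\cite{source}.

\subsection{Data model}

At time $k=1,2,\dots$, node $i\in\mathcal V=\{1,\dots,N\}$ observes the $i$-th entry of a vector $y(k)$. Under $H_l$, $l=0,1$, these vectors are independent with law $\mathcal N(m_l,S)$. Here $m_0\ne m_1$, and $S$ is any positive definite matrix.

\subsection{Network model}

The averaging at time $k$ uses a deterministic $N\times N$ matrix $W(k)$. The links at time $k$ are the pairs $\{a,b\}$ with $a\ne b$ and $W_{ab}(k)>0$.

\begin{assumption}\label{as:W}
There are $w\in(0,1)$ and an integer $B\ge1$ such that, for every $k\ge1$:
\begin{enumerate}
\item $W(k)$ is symmetric and nonnegative, with row sums $1$;
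\item all diagonal entries and all nonzero entries of $W(k)$ are at least $w$;
\item the links at times $k+1,\dots,k+B$ together form a connected graph on $\mathcal V$.
\end{enumerate}
\end{assumption}

We write $\one_A$ for the indicator vector of $A\subset\mathcal V$, and put $\one=\one_{\mathcal V}$ and $e_i=\one_{\{i\}}$.

\section{Centralized detection: The benchmark}

We first find the best exponent available to a detector that sees all the data. Put $v=S^{-1}(m_1-m_0)$ and $\overline m=(m_0+m_1)/2$, and define the vector $\eta(k)$ by
\[
\eta_i(k)=v_i\,\big(y_i(k)-\overline m_i\big).
\]
The log-likelihood ratio of $y(k)$ is $L(k)=\one^\top\eta(k)$. Under $H_l$, the average $\mathcal D(k)=\frac1k\sum_{j=1}^kL(j)$ has law $\mathcal N(m_L^{(l)},\sigma_L^2/k)$, where
\begin{align*}
\sigma_L^2&=(m_1-m_0)^\top S^{-1}(m_1-m_0)>0,\\
m_L^{(l)}&=(-1)^{l+1}\sigma_L^2/2.
\end{align*}
The associated rate function is
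\begin{equation}\label{eq:rate}
I_{(l)}(u)=\frac{\big(u-m_L^{(l)}\big)^2}{2\sigma_L^2},
\end{equation}
which is clearly good.

The centralized test chooses $H_1$ when $\mathcal D(k)>0$. Under either hypothesis, it errs with probability
\[
P^e_{\rm cen}(k)=Q\big(\sigma_L\sqrt k/2\big).
\]
This test picks the larger likelihood at every data point, so it minimizes $\alpha(k)+\beta(k)$. Every test therefore satisfies
\begin{equation}\label{eq:converse}
\alpha(k)+\beta(k)\ge2P^e_{\rm cen}(k),
\end{equation}
and hence $P^e(k)\ge2\min\{P(H_0),P(H_1)\}\,P^e_{\rm cen}(k)$. By~\eqref{eq:tail}, the least possible value of $\liminf_k\frac1k\log P^e(k)$ is $-\sigma_L^2/8$. The number $\sigma_L^2/8$ is the Chernoff information.

\section{Distributed detection}

\subsection{The running consensus detector}

The vector of local statistics starts at $x(1)=N\eta(1)$ and evolves by
\[
x(k+1)=\frac{k}{k+1}W(k)x(k)+\frac{N}{k+1}\eta(k+1).
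\]
Node $i$ chooses $H_1$ when $x_i(k)>0$, and $H_0$ otherwise.

Define the disagreement and the centered innovation by
\[
z(k)=k\big(x(k)-\mathcal D(k)\one\big),\quad
\xi(k)=N\eta(k)-L(k)\one.
\]
Because $W(k)\one=\one$, we have
\begin{equation}\label{eq:z}
z(1)=\xi(1),\quad z(k+1)=W(k)z(k)+\xi(k+1).
\end{equation}
Also $\one^\top\xi(k)=0$ and $\one^\top W(k)=\one^\top$, so $\one^\top z(k)=0$ for all~$k$.

\subsection{Asymptotic optimality of running consensus}

The main result is the following.

\begin{theorem}[{\cite[Theorem~9]{source}}]\label{thm:ldp}
Under Assumption~\ref{as:W} and hypothesis $H_l$, $l=0,1$, the statistics $x_i(k)$ of each node $i$ satisfy the LDP with the good rate function $I_{(l)}$ in~\eqref{eq:rate}.
\end{theorem}

The network enters the proof only through the next lemma. Fix either hypothesis, and write $\|X\|=(\mathbb E X^2)^{1/2}$ for a real random variable $X$. The vectors $\xi(k)$ are identically distributed and Gaussian. Hence there is a finite $c$ such that $\|\one_A^\top\xi(k)\|\le c$ for all $A$, all $k$ and both hypotheses. Define the parabola
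\[
h(s)=\frac{(B+1)c}{w^2}\,s(N-s).
\]

\begin{lemma}\label{lem:cut}
Under Assumption~\ref{as:W}, for all $k\ge1$ and $p\in[0,1]^N$,
\begin{equation}\label{eq:inv}
\|p^\top z(k)\|\le h(\one^\top p).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We use strong induction on $k$. The left side of~\eqref{eq:inv} is convex in $p$ and the right side is concave, so it suffices to check the vertices $p=\one_A$ of the cube. Let $n=|A|$. Both sides vanish if $n=0$ or $n=N$, so assume $0<n<N$.

Call a time $j$ \emph{crossing} if some link at time $j$ joins $A$ to its complement. At any other time $\one_A^\top W(j)=\one_A^\top$, so the update~\eqref{eq:z} just adds $\one_A^\top\xi(j+1)$ to $\one_A^\top z(j)$.

If there is no crossing time before $k$, as is the case for $k=1$, then $k\le B+1$ by connectivity. Thus $\|\one_A^\top z(k)\|\le(B+1)c\le h(n)$.

Otherwise, let $t<k$ be the last crossing time before $k$, and put $q=W(t)\one_A$. Connectivity gives $k-t\le B$, so
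\begin{equation}\label{eq:grow}
\|\one_A^\top z(k)\|\le\|q^\top z(t)\|+Bc.
\end{equation}
We have $q\in[0,1]^N$ and $\one^\top q=n$. Take a link $\{a,b\}$ at time $t$ with $a\in A$ and $b\notin A$. Then
\[
w\le W_{aa}(t)\le q_a\le1-W_{ab}(t)\le1-w.
\]
So both points $q\pm we_a$ lie in the cube, and $q$ is their midpoint. The triangle inequality and the induction hypothesis at time $t$ give
\[
\|q^\top z(t)\|\le\frac{h(n+w)+h(n-w)}{2}=h(n)-(B+1)c.
\]
Together with~\eqref{eq:grow}, this proves~\eqref{eq:inv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ldp}]
Put $K=h(1)$ and $m=m_L^{(l)}$. Lemma~\ref{lem:cut} with $p=e_i$ says that
\begin{equation}\label{eq:close}
\|x_i(k)-\mathcal D(k)\|\le K/k.
\end{equation}
The variable $x_i(k)$ is affine in the observations, hence Gaussian. Write its law as $\mathcal N(\mu_k,\sigma_k^2/k)$ with $\sigma_k\ge0$. Mean and standard deviation are both $1$-Lipschitz for $\|\cdot\|$, so~\eqref{eq:close} gives
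\begin{equation}\label{eq:moments}
\mu_k\to m,\qquad \sigma_k\to\sigma_L.
\end{equation}

Let $F$ be closed and nonempty, at distance $d$ from $m$. The upper bound is trivial if $d=0$. If $d>0$, then for large $k$
\[
P\big(x_i(k)\in F\big)\le2Q\Big(\frac{d-|\mu_k-m|}{\sigma_k}\sqrt k\Big).
\]
By~\eqref{eq:tail} and~\eqref{eq:moments}, the right side has exponent $-d^2/(2\sigma_L^2)=-\inf_FI_{(l)}$.

Let $G$ be open and $u\in G$. For large $k$, the set $G$ contains $[u,u+1/k]$. By~\eqref{eq:moments}, uniformly for $s$ in this interval, the density of $x_i(k)$ is
\[
\frac{\sqrt k}{\sigma_k\sqrt{2\pi}}\,e^{-k(s-\mu_k)^2/(2\sigma_k^2)}
=e^{-kI_{(l)}(u)+o(k)}.
\]
Hence $\liminf_k\frac1k\log P(x_i(k)\in G)\ge-I_{(l)}(u)$. Taking the supremum over $u\in G$ gives the lower bound.
\end{IEEEproof}

The statement about detection follows from the same two limits.

\begin{corollary}[{\cite[Corollary~11]{source}}]\label{cor:opt}
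Under Assumption~\ref{as:W}, the test at each node $i$ is asymptotically optimal, and its Bayes error satisfies
\[
\lim_{k\to\infty}\frac1k\log P^e_{i,\rm dis}(k)=-\frac{\sigma_L^2}{8}.
\]
\end{corollary}

\begin{IEEEproof}
Under $H_l$ and for large $k$, node $i$ errs with probability $Q(r_k\sqrt k)$, where $r_k=(-1)^{l+1}\mu_k/\sigma_k$. By~\eqref{eq:moments}, $r_k\to\sigma_L/2$. By~\eqref{eq:tail}, both error probabilities have exponent $-\sigma_L^2/8$. So does $P^e_{i,\rm dis}(k)$, which lies between them. Section~IV showed that no test does better.
\end{IEEEproof}

\mypar{Remarks on Corollary~\ref{cor:opt}} The proof is now complete. We add a consequence of~\eqref{eq:close} for finite $k$, a regime that~\cite{source} discusses on the basis of numerical experience. Whenever $k\sigma_L^2>K^2$,
\begin{equation}\label{eq:delay}
P^e_{\rm cen}(k)\le P^e_{i,\rm dis}(k)\le Q\Big(\tfrac12\sqrt{k\sigma_L^2-K^2}\Big).
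\end{equation}
In words, every node is at most $\lceil K^2/\sigma_L^2\rceil$ samples behind the centralized test.

To prove~\eqref{eq:delay}, write $X=kx_i(k)=\sum_{j\le k}g_j^\top(y(j)-\overline m)$, with deterministic vectors $g_j$. The variance $\tau^2$ of $X$ is the same under both hypotheses. Its mean under $H_l$ is $(-1)^{l+1}\Delta/2$, where
\[
\Delta=\sum_{j\le k}g_j^\top Sv=\operatorname{Cov}\big(X,k\mathcal D(k)\big).
\]
By~\eqref{eq:close},
\[
K^2\ge\operatorname{Var}\big(X-k\mathcal D(k)\big)=\tau^2-2\Delta+k\sigma_L^2.
\]
This forces $\Delta>0$, and hence $\tau>0$. It follows that
\[
\Delta^2/\tau^2\ge2\Delta-\tau^2\ge k\sigma_L^2-K^2.
\]
Both error probabilities of node $i$ equal $Q(\Delta/(2\tau))$. This gives the upper bound in~\eqref{eq:delay}, and~\eqref{eq:converse} gives the lower bound.

In particular, $\limsup_kP^e_{i,\rm dis}(k)/P^e_{\rm cen}(k)\le e^{K^2/8}$. The ratio need not tend to $1$, even on a fixed network~\cite[Theorem~1]{Scala}.

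\section{Summary}

We reproved the large deviations principle and the asymptotic optimality of running consensus under the assumptions of~\cite{source}. A parabolic bound on sums over sets of nodes keeps each local statistic within $K/k$ of the centralized one in root mean square. Since both statistics are Gaussian, they share their rate function and error exponent, and the local test lags by a bounded number of samples.

\end{document}
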